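# Exploration is enough for blind sampling but not for non-blind sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which samplers allow every measurable function to be learnt from noise-free labels. A sampler *explores* if it almost surely visits each set of positive measure. We show that (i) a blind sampler has a universally consistent learner if and only if it explores, with convergence in probability in general and almost sure convergence when pairs of points have densities; (ii) this fails for non-blind samplers: one of them finds every set at half the speed of random search, whatever the target, and yet in the worst case no learner beats the constant 1/2; (iii) among samplers that find sets at $c$ times the speed of random search, $1/2\le c\le 1$, the worst unavoidable asymptotic squared error is exactly $(1-c)/(4c)$.

## 1 Introduction to exploration in active learning

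In the model of Teytaud, Gelly and Mary [TGM], a sampler picks points, an oracle evaluates an unknown target at these points, and a learner reconstructs the target. Samplers are of two kinds:

- blind samplers ignore the labels, as random and quasi-random sequences do;
- non-blind samplers use past labels to place the next points.

A sampler is universally consistent if some learner recovers every measurable target from its data. It is shown in [TGM] that independent uniform sampling has this property, and that samplers using a bounded number of random bits at each step do not. Three problems are raised there: to locate the limit between these cases, to prove consistency for randomized quasi-random sequences, and to give a theoretical basis to the observation that blind samplers are more robust than non-blind ones.

We approach all three through one condition, exploration: each set of positive measure is almost surely visited. This is essentially the condition of Solis and Wets [SW81] under which a random search, blind or not, converges to the essential infimum of a function. We ask whether it also suffices for learning the function.

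### 1.1 Limitations of known results for blind samplers

Consistency is usually derived from a law of large numbers, as for independent points [DGKL94]. Owen and Rudolf [OR21] prove a strong law for digital sequences under nested scrambling, and consistency of these samplers follows easily from the same variance bounds. Hanneke [Han21] characterizes learnability for general processes, but measures the error on the future of the process itself. Here the error is measured on the whole domain, and the sampler may visit parts of it arbitrarily rarely.

Theorem 2.4 of [TGM] asserts consistency after a random shift of a well-distributed sequence. We do not use it: its proof encloses a Borel set between finite unions of rectangles of almost equal measure, which is possible only for Jordan measurable sets.

### 1.2 Limitations of known results for non-blind samplers

Positive results restrict the target or the mechanism of the sampler. They assume class boundaries of measure zero [JBL13], known query probabilities [BDL09], added independent points [GT19], or uniformly absolutely continuous conditional laws [DS24].

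The negative results that we know concern particular learners, such as nearest neighbors [Das12]. The closest in spirit is about least squares with noisy labels: a condition on the design that ensures consistency for fixed designs [LRW79] fails to do so for adaptive ones [LW82]. Our negative result needs no noise and holds for all learners, even those that know the sampler and its random seed.

### 1.3 Why exploration matters in dynamic problems

When a value function is learnt, the states to be evaluated often depend on earlier evaluations. A natural safeguard is to check that no region is neglected. Our results show that such a check does not by itself guarantee that the function can be learnt, even if it covers all measurable regions and all targets, and bounds the time needed to reach each region.

### 1.4 Overview of results

- *Which blind samplers are consistent?* For convergence in probability, exactly the exploring ones. The same holds for almost sure convergence when pairs of points have densities (Theorem 2.2). No equidistribution, stationarity or mixing is needed. As a consequence, nested or linear scrambling makes any dense sequence universally consistent (Corollary 2.4), which proves the conjecture of [TGM] for these two randomizations.
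- *Are non-blind samplers as robust?* No. A non-blind sampler can explore at half the speed of random search while a random change of the target on a tiny set turns its labels into coin tosses (Theorem 3.1 and Lemma 3.3).
- *How fast must a non-blind sampler explore to be safe?* At relative speed $c\in[1/2,1]$, the best asymptotic error that can be guaranteed is exactly $(1-c)/(4c)$ (Theorems 2.5 and 3.1). It vanishes only for $c=1$, whereas for blind samplers it vanishes at any speed.

## 2 Some consistency theorems

Let $D=[0,1)^d$, with Lebesgue measure $\mu$ and $L^2$ norm $\|\cdot\|$. We write $\mu_A$ for the uniform law on $A$. The *cells* of level $k$ are the dyadic cubes of side $2^{-k}$. The function $\Pi_kg$ equals on each such cell the mean of $g$ on that cell, and $\Pi_kg\to g$ in $L^2$.

All sets and maps are Borel. Unlike [TGM], we do not require computability. The learner of Theorem 2.2 comes from an existence argument; the other constructions are explicit.

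**Definition 2.1** *A **target** is a function $f:D\to[0,1]$. A **sampler** chooses $x_n\in D$ as a function of a random seed $\omega$ and of the labels $y_i=f(x_i)$, $i<n$. It is **blind** if $x_n$ depends only on $\omega$. A **learner** builds a function $f_n$ from $\omega,y_1,\dots,y_n$, possibly with independent extra randomness.*

*A sampler is **universally consistent (UC)** if some learner satisfies $\|f_n-f\|\to0$ almost surely for every target. It is **weakly UC** if the same holds in probability.*

*A sampler **explores** if, for every target and every $E$ with $\mu(E)>0$, almost surely some $x_n$ lies in $E$.*

*A sampler has **pair densities** if $P((x_i,x_j)\in B,\ x_i\neq x_j)=0$ for every target, all $i,j$ and every null set $B\subset D^2$.*

*A sampler is **$c$-efficient**, for $c>0$, if there are $K,\gamma>0$ such that for every target, every $E$ and every $n$,*
$$P(x_1,\dots,x_n\notin E)\le e^{-cn\mu(E)}+Kn^{-\gamma}.\tag{1}$$

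Independent uniform sampling is 1-efficient. Up to a vanishing term, a $c$-efficient sampler finds any set in $n$ steps at least as well as random search does in $cn$ steps. In particular it explores.

**Theorem 2.2 (For blind samplers, exploring is enough)** *Let $S$ be a blind sampler.*

*(a) $S$ is weakly UC if and only if it explores.*

*(b) If $S$ has pair densities, it is UC if and only if it explores.*

**Proof:** Suppose that a set $E$ with $\mu(E)>0$ is never visited, with probability $p>0$. On this event a learner gives the same outputs for the targets $0$ and $1_E$. For each $n$, its error is therefore at least $\sqrt{\mu(E)}/2$ with probability at least $p/2$ for one of these targets. So $S$ is neither weakly UC nor UC.

Now suppose that $S$ explores. Put $\eta_t=2^{-t}$. We use levels $k_1<k_2<\cdots$, which are arbitrary for (a) and are chosen inductively below for (b). For each cell $Q$ of level $k_t$, let $w^Q_i$ be the weights given by Lemma 2.3 below with $\eta=\eta_t$. Define
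$$F_tg=\sum_Q1_Q\sum_iw_i^Qg(x_i).$$
Choose $N_1<N_2<\cdots$ so that $F_t$ involves only the first $N_t$ points. The learner outputs $F_tf$ for $N_t\le n<N_{t+1}$.

- Since $\sum_iw_i^Q\le1$, the Cauchy–Schwarz inequality and (6) give, for every bounded $g$,
$$\mathbb E\|F_tg\|^2\le\sum_Q\mu(Q)\,\mathbb E\sum_iw_i^Qg(x_i)^2\le\|g\|^2.\tag{2}$$

- By (6), almost surely $w_i^Q=0$ when $x_i\notin Q$. With (5), this gives
$$\mathbb E\|F_t\Pi_{k_t}f-\Pi_{k_t}f\|^2\le\sum_Q\mu(Q)\,\mathbb E\Big(1-\sum_iw_i^Q\Big)^2\le\eta_t.\tag{3}$$

- Equations (2) and (3) yield $\mathbb E\|F_tf-f\|^2\le3\eta_t+6\|f-\Pi_{k_t}f\|^2\to0$. This proves (a).

- For (b), consider the finite measure on $D^2$
$$\kappa_t(B)=\sum_Q\mu(Q)\,\mathbb E\sum_{i\ne j}w_i^Qw_j^Q\,1_B(x_i,x_j).$$
Repeated points have weight zero and $S$ has pair densities, so $\kappa_t$ has a density. Choose $k_{t+1}>k_t$ so that this density is within $\eta_t$, in $L^1(D^2)$, of a function that is constant on products of cells of level $k_{t+1}$. This choice does not depend on $f$.

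- The function $g=f-\Pi_{k_{t+1}}f$ satisfies $|g|\le1$ and has zero integral on each cell of level $k_{t+1}$. Hence
$$\mathbb E\|F_tg\|^2=\sum_Q\mu(Q)\,\mathbb E\sum_i(w_i^Q)^2g(x_i)^2+\iint g(x)g(x')\,d\kappa_t(x,x')\le2\eta_t.\tag{4}$$

- Write $f=\Pi_{k_t}f+\Delta_t+g$, where $\Delta_t=\Pi_{k_{t+1}}f-\Pi_{k_t}f$. Applying (3), (2) and (4) to the three terms gives
$$\mathbb E\|F_tf-\Pi_{k_t}f\|^2\le9\eta_t+3\|\Delta_t\|^2.$$

The $\Delta_t$ are orthogonal and $\sum_t\|\Delta_t\|^2\le1$. Therefore $\sum_t\|F_tf-\Pi_{k_t}f\|^2$ is almost surely finite, and $F_tf\to f$ in $L^2$ almost surely. □

The choice of levels is a classical gliding-hump argument. The next lemma is a finite version, with small weights, of Tsirelson's result that a random countable set hitting every set of positive measure has a uniformly distributed selector [Tsi05, Proposition 4.4]. We give a direct proof.

**Lemma 2.3 (An exploring sample can be reweighted)** *Let $S$ be blind and exploring, let $Q$ be a cell and let $0<\eta<1$. There are an integer $N$ and functions $w_1,\dots,w_N$ of $(x_1,\dots,x_N)$ such that $w_i=0$ whenever $x_i$ repeats an earlier point, and*
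$$0\le w_i\le\eta,\qquad\sum_iw_i\le1,\qquad\mathbb E\sum_iw_i\ge1-\eta,\tag{5}$$
$$\mathbb E\sum_iw_ig(x_i)\le\int g\,d\mu_Q\quad\text{for every }g\ge0.\tag{6}$$

**Proof:** Call a finite family $w$ of such functions admissible if it vanishes on repetitions and satisfies the first two conditions in (5). Put $m_w(A)=\mathbb E\sum_iw_i1_A(x_i)$. Let $\lambda$ be $\mu$ plus the sum over $i$ of $2^{-i}$ times the law of $x_i$. The measures $m_w$, identified with their densities, form a convex subset of $L^1(\lambda)$.

- Suppose that $\mu_Q$ is not in its closure. By the Hahn–Banach theorem, some bounded $g$ satisfies $\sup_w\int g\,dm_w<\theta$, where $\theta=\int g\,d\mu_Q$.
- The set $A=\{x\in Q:g(x)\ge\theta\}$ has positive measure, so it contains infinitely many disjoint sets of positive measure. Almost surely, the sample thus contains infinitely many distinct points of $A$.
- Let $r=\lceil1/\eta\rceil$. Give weight $1/r$ to the first occurrence of each of the first $r$ of these points, provided that it comes by time $N$. Then $\int g\,dm_w\ge\theta\,m_w(D)$, and $m_w(D)\to1$ as $N\to\infty$. This is a contradiction.

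So for some admissible $w$, the densities $u$ of $m_w$ and $v$ of $\mu_Q$ are within $\eta$ in $L^1(\lambda)$. Multiply $w_i$ by $v(x_i)/u(x_i)$ whenever $u(x_i)>v(x_i)$. The new measure $m_w$ has density $\min(u,v)$, which gives (5) and (6). □

**Corollary 2.4 (Scrambling is enough)** *Any dense sequence in $D$ becomes a UC sampler after nested uniform scrambling in base $b$ [Owe95], or after random linear scrambling with a digital shift in a prime base $b$ [Mat98].*

**Proof:** Both methods treat the coordinates independently, and act on the first $r$ digits of a number by a random bijection. Given this bijection, the later digits of the image of a number are independent and uniform. The same holds jointly for the images of two numbers that differ within their first $r$ digits.

The learner may ignore points, so we pass to a dense subsequence in which any two points differ in every coordinate. Its scrambled version has pair densities.

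Given $E$ with $\mu(E)>0$ and $\theta>0$, choose a $b$-adic cube $Q$, of some level $r$, with $\mu_Q(E)\ge1-\theta$. Given the bijections of the first $r$ digits, some point is sent into $Q$, and the first such point is uniform on $Q$. So $E$ is missed with probability at most $\theta$. Hence the sampler explores, and Theorem 2.2 applies. □

The weights of Lemma 2.3 depend on the law of the points. For a non-blind sampler this law depends on the unknown target, so they are not available. A guarantee on the speed of exploration gives a partial substitute.

**Theorem 2.5 (What fast exploration guarantees)** *Let $1/2\le c\le1$. There is a learner, depending only on $c$ and using only the labelled points, such that for every $c$-efficient sampler and every target,*
$$\limsup_{n\to\infty}\|f_n-f\|^2\le\frac{1-c}{4c}\quad\text{almost surely}.$$
*In particular, every 1-efficient sampler is UC.*

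**Proof:** The learner updates its output only at the times $n=2^j$, $j\ge1$. It uses the finest level that has at most $j$ cells. For a cell $Q$ and a threshold $\theta\in[0,1]$, let $u_1$ and $u_0$ be the numbers of indices $i\le n$ with $x_i\in Q$ and, respectively, $y_i>\theta$ and $y_i\le\theta$, both divided by $cn\mu(Q)$. On $Q$, set
$$h_\theta=\frac{1+\min(u_1,1)-\min(u_0,1)}2,\qquad f_n=\int_0^1h_\theta\,d\theta.$$
By Jensen's inequality, $\|f_n-f\|^2\le\int_0^1\|h_\theta-1_{\{f>\theta\}}\|^2d\theta$. By Fubini's theorem and the reverse Fatou lemma, it suffices to prove the almost sure bound for the integrand at each fixed $\theta$. Put $G=\{f>\theta\}$ and $\eta=j^{-1/2}$.

- For a cell $Q$, let $A_Q$ be the larger in measure of $Q\cap G$ and $Q\setminus G$, and let $\alpha_Q=1-\mu_Q(A_Q)$. Then $\mu(A_Q)\ge1/(2j)$. If $k$ is the current level, $\sum_Q\mu(Q)\alpha_Q\le\int|1_G-\Pi_k1_G|\,d\mu\to0$.

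- Apply Lemma 2.6 below to $A_Q$, with $p=\gamma\ln n/(cn\mu(A_Q))=O(j^22^{-j})$. For large $j$ we have $-\ln(1-p)\le(1+\eta/2)p$. Markov's inequality then gives
$$P\big(N_n(A_Q)\le(1-\eta)cn\mu(A_Q)\big)\le n^{\gamma(1-\eta)(1+\eta/2)}(1+K)n^{-\gamma}\le(1+K)2^{-\gamma\sqrt j/2}.$$
By the Borel–Cantelli lemma, almost surely $N_n(A_Q)\ge(1-\eta)cn\mu(A_Q)$ for all large $j$ and all cells.

- Fix such a $j$ and a cell $Q$. By symmetry assume $A_Q=Q\setminus G$. With $\xi=\eta+\alpha_Q\le2$ and $v=\min(u_1,1)$, we have $u_0\ge1-\xi$ and $0\le h_\theta\le(v+\xi)/2$. Thus $h_\theta^2\le v/4+\xi$, and also $v\le u_0+u_1-1+\xi$. It follows that
$$\int(h_\theta-1_G)^2d\mu_Q\le h_\theta^2+\alpha_Q\le\frac{u_0+u_1-1}4+3(\eta+\alpha_Q).$$

Multiply by $\mu(Q)$ and sum over the cells. Since $\sum_Q\mu(Q)(u_0+u_1)=1/c$, we obtain $\|h_\theta-1_G\|^2\le(1/c-1)/4+o(1)$. □

**Lemma 2.6 (Finding all sets forces many visits)** *Let $N_n(A)$ be the number of indices $i\le n$ with $x_i\in A$. Under (1), for every target, every $A$ and every $p\in(0,1)$,*
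$$\mathbb E(1-p)^{N_n(A)}\le e^{-cnp\mu(A)}+Kn^{-\gamma}.$$

**Proof:** Keep each cell of level $r$ with probability $p$, independently of the other cells and of the sampler. Let $E_r$ be the part of $A$ in the kept cells. Given the sample, the first $n$ points miss $E_r$ with probability at least $(1-p)^{N_n(A)}$. Applying (1) conditionally on $E_r$ gives
$$\mathbb E(1-p)^{N_n(A)}\le\mathbb Ee^{-cn\mu(E_r)}+Kn^{-\gamma}.$$
The variable $\mu(E_r)$ has mean $p\mu(A)$ and variance at most $2^{-rd}$. Let $r\to\infty$. □

## 3 A sampling method that explores without learning

We give below (i) a non-blind sampler, (ii) the lower bound that it yields, (iii) the proof that it is efficient, and (iv) the proof that its labels can be made useless.

The idea is a one-time pad. The target is flipped on a tiny set $H$, defined by one secret digit among very many, and a hint is written in another tiny set. After reading the hint, the sampler falls in $H$ with probability $1/2$ at each step. The hint does not identify the digit, so the learner cannot tell which labels were flipped. On the other hand, a hint acts only on a sparse random set of digits. This prevents any hint from steering much more than half of the points away from a given set.

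### 3.1 A non-blind sampling algorithm

Fix $c\in[1/2,1)$. Put $a=1/c-1\in(0,1]$ and $R=[0,a)\times[0,1)^{d-1}$. For $c=1/2$, $R$ is the whole domain. A *slab* is a set $J\times[0,1)^{d-1}$ with $J$ an interval.

The sampler $S_c$ works in rounds $k=1,2,\dots$, each with its own independent seed $\omega_k$. The parameters of round $k$ are:

- $M=2^{\lceil\sqrt k\rceil}$ and $L=k^42^kM$;
- $q=q_k$, the smallest power of 2 that is at least $(k+1)^4$;
- $\rho=(q-2)/(2q-2)$, so that $\rho\le1/2$ and $\rho+(1-\rho)/q=1/2$;
- a slab $T_k=[0,t_k)\times[0,1)^{d-1}\subset R$, the *table*, with $t_k$ fixed below.

For $x\in R$, let $x(0),x(1),\dots\in\mathbb Z_q$ be the successive base-$q$ digits of the first coordinate of $x$ divided by $a$. A *key* is an element of $(\mathbb Z_M\times\mathbb Z_q)^L$. The table is cut into equal slabs indexed by the pairs $(v,\beta)$, where $v$ is a key and $1\le\beta\le\log_2(Mq)$.

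For a key $V=(I_j,Z_j)_{1\le j\le L}$ and a *hint* $(i,s)\in\mathbb Z_M\times\mathbb Z_q$, define a law $\nu_{V,i,s}$ on $R$ as follows. The digits $x(1),\dots,x(L)$ are independent. If $I_j\ne i$, then $x(j)$ is uniform. If $I_j=i$, then $x(j)$ is set to $Z_j+s$ with probability $\rho$, and is drawn uniformly otherwise. Given these $L$ digits, $x$ is uniform among the points of $R$ that have them.

Round $k$ has three steps:

1. Draw a uniform key $V$.
2. For each $\beta$, query a uniform point of the slab $(V,\beta)$. Round the labels to bits and read them as a hint $(i,s)$.
3. Draw $X_1,\dots,X_k$ independently from $\nu_{V,i,s}$. Independently replace each of them, with probability $2c-1$, by a uniform point of $D\setminus R$. Query the resulting $k$ points, called *probes*.

Since $2-2c=2ac$ and $2c-1=c(1-a)$, given the key and the hint a probe falls in a set $E$ with probability
$$2ac\,\nu_{V,i,s}(E)+c\,\mu(E\setminus R).\tag{7}$$

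Every query is drawn from a law with a bounded density, so $S_c$ has pair densities. Let $\Lambda_k\ge1$ bound these densities for all queries of rounds before $k$ and for the probes of round $k$. This bound does not involve $t_k$, so we may set $t_k=a/(q_k\Lambda_k)$.

The number of queries in the first $k$ rounds is $n_k=k^2/2+O(k^{3/2})$.

### 3.2 The price of feedback

**Theorem 3.1 (For non-blind samplers, exploring is not enough)** *The sampler $S_c$ is $c$-efficient and has pair densities. For every learner,*
$$\sup_f\ \limsup_{n\to\infty}\ \mathbb E\|f_n-f\|^2\ge\frac{1-c}{4c},$$
*where the supremum is over targets with values in $\{0,1\}$. In particular $S_c$ is not weakly UC. For $c=1/2$ the bound is $1/4$, the error of the constant $1/2$.*

**Proof:** Efficiency is Lemma 3.2 below. For the lower bound, truncation lets us assume $0\le f_n\le1$. Fix $\delta>0$ and take $N$ from Lemma 3.3 below.

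Cut $R$ into at least $N/\delta$ equal slabs. Let $g$ equal an independent fair bit on each slab, and $0$ outside $R$. Let $f$ be the random target that the lemma builds from $g$.

- In the coin experiment of the lemma, only the first $N$ queries read $g$ inside $R$. Given the transcript, the bits of the slabs that these queries did not visit are still fair. In that experiment we thus have $\mathbb E\|f_n-g\|^2\ge(1-\delta)a/4$ for all $n$.
- Passing to the run on $f$ changes this expectation by at most $\delta$.
- Replacing $g$ by $f$ inside the norm changes it by at most $\delta$ again.

Hence $\mathbb E\|f_n-f\|^2\ge a/4-3\delta$ for all $n$, where the expectation includes the draw of $f$. By the reverse Fatou lemma, some fixed value of $f$ satisfies $\limsup_n\mathbb E\|f_n-f\|^2\ge a/4-3\delta$. Finally $a/4=(1-c)/(4c)$, and $\delta$ is arbitrary. □

Together, Theorems 2.5 and 3.1 give, for $1/2\le c\le1$,
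$$\sup_{S\ c\text{-efficient}}\ \inf_{\text{learner}}\ \sup_f\ \limsup_{n\to\infty}\ \mathbb E\|f_n-f\|^2=\frac{1-c}{4c}.\tag{8}$$
With the supremum restricted to blind samplers, the left side is $0$ by Theorem 2.2.

The failure comes from feedback alone. If the hints are replaced by independent random ones, $S_c$ becomes blind. The proof of Lemma 3.2 still applies, so this blind version is UC.

### 3.3 The sampler finds every set

**Lemma 3.2 (No hint can hide a set)** *$S_c$ satisfies (1) with $\gamma=1/8$.*

**Proof:** We use the following consequence of Bennett's inequality [Ben62]. If $Y_j\le b$ are finitely many independent centered variables with total variance at most $\sigma^2$, where $b,\sigma>0$, then for $t>0$,
$$P\Big(\sum_jY_j\ge t\Big)\le\Big(\frac{e\sigma^2}{bt}\Big)^{t/b}.\tag{9}$$

Fix $E$ and a round $k$. Put $\varepsilon=\mu_R(E)$, $\eta=k^{-1/4}$ and $\zeta=k^{-3}$. Call the key $V$ *good* if
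$$\nu_{V,i,s}(E)\ge(1-\eta)\varepsilon/2-2\zeta\quad\text{for every hint }(i,s).\tag{10}$$
We first bound the probability of a bad key. All implied constants are independent of $E$ and of the target.

- For $z\in\mathbb Z_q^L$, let $\varphi(z)$ be the $\mu_R$-probability of $E$ given $(x(1),\dots,x(L))=z$. Then $0\le\varphi\le1$, and $\varphi$ has mean $\varepsilon$ under the uniform law. Take its Hoeffding decomposition $\varphi=\sum_{A\subset\{1,\dots,L\}}\varphi_A$ (see [ES81]). Here $\varphi_A$ depends only on the coordinates in $A$ and has mean zero in each of them. The terms are orthogonal, $\varphi_\emptyset=\varepsilon$, and $\varphi_{\{j\}}=\mathbb E[\varphi\mid z_j]-\varepsilon\ge-\varepsilon$.

- Fix $(i,s)$ and put $Z'=(Z_j+s)_j$, which is uniform. Integrating one coordinate at a time gives $\nu_{V,i,s}(E)=\varepsilon+\rho U+W$, where
$$U=\sum_j1_{\{I_j=i\}}\varphi_{\{j\}}(Z'),\qquad W=\sum_{|A|\ge2}\rho^{|A|}\,1_{\{I_j=i\ \forall j\in A\}}\,\varphi_A(Z').$$

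- By orthogonality, $\mathbb EW^2\le M^{-2}\sum_A\mathbb E\varphi_A^2\le M^{-2}$. So $P(W\le-\zeta)\le(M\zeta)^{-2}$.

- Put $b=\varepsilon+\zeta$. The terms of $-U$ are independent, centered and at most $b$. Their total variance is at most $\operatorname{Var}(\varphi)/M\le b/M$. By (9),
$$P\big(U\le-(1+\eta)b\big)\le\big(e/(M\zeta)\big)^{1+\eta}.$$

- Outside these two events, $\nu_{V,i,s}(E)\ge\varepsilon-(1+\eta)b/2-\zeta\ge(1-\eta)\varepsilon/2-2\zeta$. A union bound over the $Mq$ hints gives
$$P(V\text{ is bad})\le q\zeta^{-2}\big(M^{-1}+e^2M^{-\eta}\big)\le9qk^62^{-k^{1/4}}=O(k^{-3}).\tag{11}$$

If the key is good then, by (7) and (10), whatever hint is read, the probes fall in $E$ independently with probability at least $c(1-k^{-1/4})\mu(E)-2k^{-3}$.

Let $m$ be the number of rounds completed at time $n$, so that $n=m^2/2+O(m^{3/2})$. Consider the rounds $\sqrt m\le k\le m$. By (11), the probability that one of their keys is bad is $O(1/m)$. Over these rounds, $\sum2k^{-2}=O(m^{-1/2})$ and $\sum k(1-k^{-1/4})=(1-\theta)n$, with $0\le\theta=O(m^{-1/4})$. Conditioning round by round gives
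$$P(x_1,\dots,x_n\notin E)\le\exp\big(-(1-\theta)cn\mu(E)+O(m^{-1/2})\big)+O(1/m).$$
For $\theta\le1/2$ and $u\ge0$ we have $e^{-(1-\theta)u}-e^{-u}\le\theta ue^{-u/2}\le\theta$. The bound is therefore at most $e^{-cn\mu(E)}+O(n^{-1/8})$. Small values of $n$ are absorbed in $K$. □

### 3.4 The labels look like coin tosses

The *transcript* of a run consists of the whole seed and the whole infinite sequence of labels. Given a target $g$ and an integer $N$, the *coin experiment* runs $S_c$ with the following answers. The first $N$ queries, and all queries outside $R$, are answered by $g$. Every other query is answered by an independent fair coin.

**Lemma 3.3 (A small change encrypts the labels)** *For every $\delta>0$ there is an $N$ with the following property. For every $g:D\to\{0,1\}$ there is a random target $f:D\to\{0,1\}$, independent of the seed, such that*

- *$\mu(f\ne g)\le\delta$ always;*
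- *the law of the transcript of $S_c$ on $f$ is within $\delta$, in total variation, of the law of the transcript of the coin experiment.*

**Proof:** Since $n_k/q_k=O(k^{-2})$, we can choose $k_0$ such that
$$\sum_{k>k_0}\big(2n_k/q_k+k^{-2}\big)\le\delta.\tag{12}$$
Put $N=n_{k_0}$.

*The target.* For each $k>k_0$, draw an independent uniform *secret* $(\ell,u)\in\{1,\dots,L\}\times\mathbb Z_q$, with the parameters of round $k$. Let $H_k=\{x\in R:x(\ell)=u\}$. Define $\tau_k:T_k\to\{0,1\}$ so that, for every key $V=(I_j,Z_j)_j$, its values on the slabs $(V,\beta)$ spell the hint $(I_\ell,u-Z_\ell)$. Starting from $g_{k_0}=g$, put
$$g_k=\tau_k\ \text{ on }T_k,\qquad g_k=g_{k-1}\oplus1_{H_k}\ \text{ elsewhere},$$
where $\oplus$ is addition modulo 2. Let $f=\limsup_kg_k$. It equals $g$ outside $\bigcup_{k>k_0}(H_k\cup T_k)$, a set of measure at most $\sum_{k>k_0}2/q_k\le\delta$.

*An intermediate experiment.* In the *staged experiment*, the rounds $k\le k_0$ are answered by $g$. In a round $k>k_0$, step 2 is answered by $\tau_k$ and the probes are answered by $g_{k-1}\oplus1_{H_k}$.

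Say that a collision occurs at $k>k_0$ if a query of an earlier round lies in $H_k\cup T_k$, or if a probe of round $k$ lies in $T_k$.

- In the staged experiment, the queries of earlier rounds are independent of the secret of round $k$. Each lies in $H_k$ with probability at most $1/q_k$.
- Each of these queries, and each probe of round $k$, lies in $T_k$ with probability at most $\Lambda_kt_k\le1/q_k$.

A collision at $k$ thus has probability at most $2n_k/q_k$. If there is no collision at all, every answer equals the value of $f$ at the query. By induction, the run on $f$ with the same seed then has the same transcript. So the two transcript laws differ by at most $\sum_{k>k_0}2n_k/q_k$.

*One round of the staged experiment.* Fix $k>k_0$, and condition on the earlier seeds and secrets. This fixes $g_{k-1}$. Let $(i,s)$ be the hint read in round $k$, and let $p\in\{0,1\}^k$ be the *pad*, defined by $p_t=1_{H_k}(X_t)$.

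Fix a possible value of $(i,s,p)$. Let $X_1,\dots,X_k$ now denote the points that $\omega_k$ produces from this hint. For $1\le j\le L$, consider the event
$$B_j=\big\{I_j=i,\ \text{ and }\ 1_{\{X_t(j)=Z_j+s\}}=p_t\text{ for all }t\le k\big\},$$
which depends only on $\omega_k$.

- The secret $(\ell,u)$ produces the value $(i,s,p)$ exactly when $u=Z_\ell+s$ and $B_\ell$ holds. Given $\omega_k$, this value therefore has probability $(Lq)^{-1}\sum_j1_{B_j}$. The ratio to the uniform probability $(Mq2^k)^{-1}$ is
$$\Gamma=\frac{M2^k}L\sum_{j=1}^L1_{B_j}.$$
- The events $B_j$ are independent. Each has probability $1/(M2^k)$, because $\rho+(1-\rho)/q=1/2$. Hence $\mathbb E\Gamma=1$ and $\mathbb E|\Gamma-1|\le\sqrt{M2^k/L}=k^{-2}$.

Averaging over $(i,s,p)$, we see that the law of $(\omega_k,i,s,p)$ is within $k^{-2}$ of the law in which $(i,s,p)$ is uniform and independent of $\omega_k$.

Under the latter law, the bits of the hint and the answers $g_{k-1}(X_t)\oplus p_t$ to the probes in $R$ are independent fair coins, given $\omega_k$. The probes outside $R$ are answered by $g$, which is never modified there. This is exactly round $k$ of the coin experiment, whose law does not depend on the past.

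*All rounds.* Averaging over the earlier secrets, the conditional law of round $k$ given the earlier transcript is still within $k^{-2}$ of its law in the coin experiment. Coupling the rounds one after another, the staged and coin experiments differ by at most $\sum_{k>k_0}k^{-2}$. Equation (12) concludes the proof. □

## 4 Conclusion

For noise-free regression with arbitrary measurable targets, we have shown the following.

- For blind samplers, the limit sought in [TGM] is exploration. It is necessary and sufficient for consistency in probability, and for almost sure consistency under pair densities.
- For non-blind samplers, exploration is not sufficient, even with pair densities and at any fixed fraction $c<1$ of the speed of random search. Equation (8) gives the exact loss. This is a precise sense in which blind sampling is more robust.

Two limits of these results should be noted. First, Theorem 2.2 does not decide almost sure consistency for exploring blind samplers without pair densities, such as a single random shift. Second, Theorem 3.1 is a worst case over samplers, and many non-blind samplers are UC. For instance, if a sampler keeps drawing independent uniform points at known times, the learner can use those points alone. The probes of $S_{1/2}$ find sets as fast as if half of them were such points, yet no learner can tell which labels to trust.
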